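# Permutation-Invariant Byzantine-Robust Optimization: How Noise and Heterogeneity Combine in the Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan, Wang and Liu (2026) bound the error floor of Byzantine-robust SGD without momentum by $O((\kappa G^2+\kappa\sigma^2)/(1-\kappa B^2))$. Here $\kappa$ describes the aggregation rule, $(G,B)$ the data heterogeneity, and $\sigma^2$ the noise. We determine, up to logarithmic factors, how far any permutation-invariant method can lower this floor when rounds and computation are unlimited. We assume independent noise, $1\le b\le n/3$ Byzantine workers among $n$, and $\kappa_*B^2<1$, where $\kappa_*=b/(n-2b)$.

If every worker has variance at most $\sigma^2$, the minimax floor is $\widetilde\Theta((\kappa_*G^2+\kappa_*^2\sigma^2)/(1-\kappa_*B^2))$. Some logarithms are necessary: for $\kappa_*B^2\le1/16$ and $G\ge\kappa_*^{3/4}\sigma$, the floor is $\Theta(\kappa_*G^2+\kappa_*^2\sigma^2\log^2(n/b))$. If only the average variance is bounded, the floor is $\widetilde\Theta((\kappa_*G^2+\kappa_*G\sigma+\kappa_*^2(1+B^2)\sigma^2)/(1-\kappa_*B^2))$. In that case, noise and heterogeneity together can cost polynomially more than the sum of their separate costs. All our lower bounds hold for every number of rounds.

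## 1 Introduction

In distributed learning, a server trains a model from gradients reported by $n$ workers. If $b$ of them are Byzantine, the server has to discount reports that look unusual. Honest reports can look unusual for two reasons, and each can leave an error that further training does not remove.

The first reason is *data heterogeneity*. A worker with atypical data cannot be told apart from an attacker who imitates one.

The second reason is *stochastic noise*. A worker can average out its own noise with local momentum. A server that receives only an unordered collection of fresh gradients in each round cannot do this averaging on the worker's behalf.

Ruan, Wang and Liu (2026) analyze the two effects together. For robust distributed SGD (R-DSGD) with a $(b,\kappa)$-robust aggregation rule, they obtain the floor
$$O\left(\frac{\kappa G^2+\kappa\sigma^2}{1-\kappa B^2}\right).\tag{1}$$
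They also give lower bounds for this algorithm, and ask whether those bounds extend to broader classes of methods. We answer the question for all permutation-invariant methods. Every rule has $\kappa\ge\kappa_*:=b/(n-2b)$ (Allouah et al., 2023a), so we compare with (1) at $\kappa=\kappa_*$ and write $\eta:=1-\kappa_*B^2$.

**Table 1.** Bounds on the squared gradient norm for $1\le b\le n/3$ and $\eta>0$. "PI" means permutation-invariant, and $T$ is the number of rounds. The last three rows allow unlimited rounds.

| Methods | Variance bound | Error | Reference |
|---|---|---|---|
| R-DSGD, $\kappa B^2<1$ | each worker | upper bound (1) | Ruan et al. (2026) |
| all | no noise | $\Omega(\kappa_*G^2/\eta)$ | Allouah et al. (2023b) |
| PI, $T\le e^{b/4-1}$ | each worker | $\Omega(\kappa_*\sigma^2)$ | Karimireddy et al. (2021) |
| PI | each worker | $\widetilde\Theta((\kappa_*G^2+\kappa_*^2\sigma^2)/\eta)$ | Theorems 3.1, 4.1 |
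| PI, $\kappa_*B^2\le\frac1{16}$, $G\ge\kappa_*^{3/4}\sigma$ | each worker | $\Theta(\kappa_*G^2+\kappa_*^2\sigma^2\log^2\frac nb)$ | Corollary 4.3 |
| PI | on average | $\widetilde\Theta((\kappa_*G^2+\kappa_*G\sigma+\kappa_*^2(1+B^2)\sigma^2)/\eta)$ | Theorems 3.2, 4.1 |

**Related work.** The closest result is Theorem II of Karimireddy, He and Jaggi (2021), who introduced permutation-invariant methods. They prove an error of order $(b/n)\sigma^2$ under the hypothesis $b\ge4(1+\log T)$, a restriction also noted by Dorfman et al. (2024). The theorem therefore gives no floor for a fixed system as $T\to\infty$. Nor does it cover typical experiments. Those of Ruan et al. on MNIST use $b=4$ and $T\ge15000$, where the hypothesis would require $b>40$.

Allouah et al. (2023b) prove the heterogeneity bound in Table 1 and show that $\eta>0$ is necessary when $G>0$. Their instances have no noise. The lower bounds of Shi et al. (2025) and Ruan et al. (2026) choose the aggregation rule adversarially, whereas we let the server choose how to process the messages. Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle, and our passage from estimation to optimization follows that view.

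Several of our tools have precedents.

- Bounding the distance between indistinguishable models is standard in robust statistics (Donoho and Liu, 1988). Liu et al. (2021) express indistinguishability through couplings that change few entries.
- Our product statistics are related to Catoni's (2012) exponential-moment method.
- Our logarithmic lower bound uses the classical rational analogues of Chebyshev polynomials (Borwein and Erdélyi, 1995), in the spirit of moment-matching lower bounds (Wu and Yang, 2019).

**Our contributions.** We prove the following for $1\le b\le n/3$ and $\eta>0$.

- **Achievable error (upper bounds).** Under the assumptions of Ruan et al., the noise term in (1) can be reduced by a factor $\kappa_*$, up to logarithms. This holds in every dimension, for workers with different noise distributions, and for all $\eta>0$. The method is not efficient.
- **Limits of improvement (lower bounds).** The reduction is optimal up to logarithms, and no permutation-invariant method avoids the factor $1/\eta$ on the noise. Even very slight heterogeneity forces a noise term of order $\kappa_*^2\sigma^2\log^2(n/b)$.
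- **A mixed term.** When the variance is bounded only on average, the floor contains the term $\kappa_*G\sigma$. We give near-tight bounds for every power mean of the workers' noise levels.

**Paper outline.** Section 2 defines the model. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. Appendices A and B contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x_\pm=\max\{\pm x,0\}$, and $\ell=2+\log(1/\kappa_*)$. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\ell$ and $\log(2/\eta)$.

## 2 Problem Setup and Algorithmic Framework

### 2.1 Problem Setup

The honest workers form a set $\mathcal H$ of size $h=n-b$. Each has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}f_i$. Throughout, we assume $1\le b\le n/3$, $\sigma>0$ and $\eta>0$. In particular,
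$$\kappa_*\le1,\qquad \frac hb=1+\frac1{\kappa_*}\le\frac2{\kappa_*}.$$

**Assumption 2.1 (Smoothness).** The gradient $\nabla f_{\mathcal H}$ is $L$-Lipschitz, and $f_{\mathcal H}(0)-f_{\mathcal H}^*\le\Delta_0$, where $f^*_{\mathcal H}=\inf f_{\mathcal H}$.

**Assumption 2.2 (PL condition).** For some $0<\mu\le L$ and all $x$, $\|\nabla f_{\mathcal H}(x)\|^2\ge2\mu(f_{\mathcal H}(x)-f_{\mathcal H}^*)$.

**Assumption 2.3 ($(G,B)$-bounded dissimilarity).** For all $x$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f_{\mathcal H}(x)\|^2\le G^2+B^2\|\nabla f_{\mathcal H}(x)\|^2.$$

**Assumption 2.4 (Noise of order $p\in[2,\infty]$).** At a query point $x$, the honest workers draw fresh, mutually independent vectors $g_i$ with $\mathbb Eg_i=\nabla f_i(x)$. Their variances $\sigma_i^2=\mathbb E\|g_i-\nabla f_i(x)\|^2$ satisfy
$$\Big(\frac1h\sum_{i\in\mathcal H}\sigma_i^p\Big)^{1/p}\le\sigma,$$
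which means $\max_i\sigma_i\le\sigma$ when $p=\infty$.

The exponent $p$ measures how evenly the noise is spread across workers. Only second moments of the noise are assumed. The case $p=\infty$ is the oracle assumption of Ruan et al. The case $p=2$ bounds the average variance, which is all that their proof of (1) uses.

### 2.2 Permutation-Invariant Methods

In each of $T$ rounds, the server chooses a point, and each honest worker returns one stochastic gradient at that point. The Byzantine workers see these vectors and add $b$ vectors of their choice. The server receives the resulting *multiset* of $n$ vectors.

The queries and the output $\hat x$ may depend arbitrarily on earlier multisets, on internal randomness, and on all parameters in the assumptions. This class contains R-DSGD with any symmetric aggregation rule. It also allows server momentum and any other use of server memory.

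**Definition 2.5 (Minimax floor).** Let
$$\mathcal E_p=\sup_{d,\Delta_0}\ \inf_{T,\ \text{method}}\ \sup_{\text{instance, attack}}\mathbb E\|\nabla f_{\mathcal H}(\hat x)\|^2,$$
where instances satisfy Assumptions 2.1, 2.3 and 2.4. In the *PL version*, instances also satisfy Assumption 2.2, and the error is $2\mu\,\mathbb E[f_{\mathcal H}(\hat x)-f^*_{\mathcal H}]$.

Every bound below holds for both versions.

## 3 Upper Bounds for Permutation-Invariant Methods

### 3.1 Uniformly Bounded Variances

**Theorem 3.1 (Uniform case).** We have
$$\mathcal E_\infty\le C\,\frac{\kappa_*G^2+\kappa_*^2\sigma^2\ell^3\log(2/\eta)}{\eta}.$$
If $\kappa_*B^2\le1/16$, then $\mathcal E_\infty\le C(\kappa_*G^2+\kappa_*^2\sigma^2\ell^2)$.

In (1), $G^2$ and $\sigma^2$ have the same coefficient. Theorem 3.1 shows that a server can separate the two effects without being told which worker sent which vector.

### 3.2 Unevenly Distributed Noise

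Define $\mathcal R_\infty=\kappa_*G^2+\kappa_*^2\sigma^2$ and, for finite $p$,
$$\mathcal R_p=\kappa_*G^2+(\kappa_*\sigma)^{\frac{2p}{p+2}}G^{\frac4{p+2}}+\kappa_*^2(1+B^2)^{2/p}\sigma^2.$$
We call the middle summand the *mixed term*. For $p=2$ it equals $\kappa_*G\sigma$.

**Theorem 3.2 (Finite $p$).** For $2\le p<\infty$,
$$\mathcal E_p\le Cp^4\ell^4\log(2/\eta)\,\frac{\mathcal R_p}{\eta}.$$

### 3.3 Discussions and General Remarks

**Where the gain comes from.** For a test function $0\le\phi\le K$, the attackers can change the product $\prod_i(1+\phi(g_i))$ by a factor of at most $(1+K)^b$. By independence, the honest product has expectation $\prod_i(1+\mathbb E\phi(g_i))$. The server thus learns about the expectations of individual workers, which are free of noise. Combining such products at many scales recovers the average of these expectations, with only the very noisy or very atypical workers discounted.

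**The number of rounds.** These upper bounds are information-theoretic, and their proof gives no useful bound on $T$. By the theorem of Karimireddy et al. (2021), reducing the noise term below $c\kappa_*\sigma^2$ requires a number of rounds exponential in $b$.

## 4 Lower Bounds for Byzantine Errors

Each lower bound comes from two one-dimensional instances with strongly convex quadratic objectives $f_{\mathcal H}$. The attackers make the law of the received multiset *exactly* the same in both instances, at every query point. The bounds therefore hold for every $T$.

### 4.1 The Joint Impact of Noise and Heterogeneity

**Theorem 4.1.** For every $p\in[2,\infty]$,
$$\mathcal E_p\ge c\,\frac{\mathcal R_p}{\eta}.$$

Take $p=2$, $B=0$ and $G=\sqrt{\kappa_*}\,\sigma$. If either the noise or the heterogeneity is removed, Theorem 3.2 gives a floor of $\widetilde O(\kappa_*^2\sigma^2)$. With both present, the floor is at least $c\kappa_*^{3/2}\sigma^2$. It exceeds the sum of the separate floors by a factor of $\sqrt{n/b}$, up to logarithms.

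For $p=2$, the theorem also shows that (1) at $\kappa=\kappa_*$ cannot be improved beyond a constant when $G/\sigma$ or $\kappa_*B^2$ is bounded below by a positive constant.

**Comparison to previous lower bounds.** The proof of Theorem 4.2 of Ruan et al. uses $b=0$ and an adversarial rule. It yields $\kappa\sigma^2/(8(1-\sqrt\kappa B/2)^2)$, which stays bounded as $\kappa B^2\to1$. Our noise term diverges like $1/\eta$, is caused by actual attackers, and applies to every permutation-invariant method. Unlike the bound of Karimireddy et al., it needs no relation between $b$ and $T$. The summand $\kappa_*G^2/\eta$ is due to Allouah et al. (2023b).

### 4.2 The Impact of Slight Heterogeneity

For $p=\infty$ there is no polynomial mixed term. The floor is nevertheless not $O(\mathcal R_\infty/\eta)$.

**Theorem 4.2.** Let $Y=\min\{1/\kappa_*,\ B+G/(\kappa_*\sigma)\}$. Then
$$\mathcal E_\infty\ge c\,\kappa_*^2\sigma^2\log^2(2+Y).$$

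Together, Theorems 3.1, 4.1 and 4.2 determine the floor up to absolute constants in the following range.

**Corollary 4.3.** Suppose that $\kappa_*B^2\le1/16$, and that $G\ge\kappa_*^{3/4}\sigma$ or $B\ge\kappa_*^{-1/4}$. Then
$$\mathcal E_\infty=\Theta\Big(\frac bnG^2+\frac{b^2}{n^2}\sigma^2\log^2\frac nb\Big).$$

At $G=\kappa_*^{3/4}\sigma$, the heterogeneity term $\kappa_*G^2$ is negligible next to $\kappa_*^2\sigma^2$ as $\kappa_*\to0$. The full logarithmic factor is already present there.

## 5 Conclusion

For $1\le b\le n/3$ and $\kappa_*B^2<1$, we have determined the error floor of permutation-invariant methods up to logarithmic factors, and up to constants in the range of Corollary 4.3. The factor $1/(1-\kappa_*B^2)$ is unavoidable for both sources of error. Equal weights on noise and heterogeneity are not optimal in general, and with uneven noise the floor is not additive. The exact logarithmic factors outside Corollary 4.3 remain open, as does the number of rounds needed to approach these floors.

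## References

Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*, 2023a.

Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*, 2023b.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.

R. Dorfman, N. Yehya and K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.

R. Gaucher, A. Dieuleveut and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

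S. P. Karimireddy, L. He and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

Z. Liu, J. Park, T. Rekatsinas and C. Tzamos. On robust mean estimation under coordinate-level corruption. *ICML*, 2021.

B. Ruan, X. Wang and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.

Q. Shi, J. Peng, K. Yuan, X. Wang and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. *JMLR*, 2025.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A Proof of the Upper Bounds

In both appendices we write $\kappa$ for $\kappa_*$. We first bound the distance between means that the attackers can confuse. We then turn these bounds into methods.

### A.1 Technical Lemmas and Notations

A *profile* $W$ is the law of $h$ independent random vectors $X_1,\dots,X_h$ with means $m_i$ and variances $\sigma_i^2$. Its *mean* $\bar m$ and *dispersion* $H$ are given by
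$$\bar m=\frac1h\sum_im_i,\qquad H^2=\frac1h\sum_i\|m_i-\bar m\|^2.$$
Its *noise level* is $(\frac1h\sum_i\sigma_i^p)^{1/p}$.

Two profiles are *confusable* if they can be coupled so that the multisets $\{X_i\}$ and $\{X_i'\}$ almost surely share at least $h-b$ elements. Linear projections preserve this property.

For $x>0$, define
$$\Psi(x)=2\sum_{j\ge1}(-1)^{j-1}\frac{\log(1+j^2x)}{j^2},\qquad\omega(x)=\frac{\pi/\sqrt x}{\sinh(\pi/\sqrt x)},$$
and extend both continuously by $\Psi(0)=\omega(0)=0$. Termwise differentiation and the classical expansion
$$\frac{\pi y}{\sinh\pi y}=1+2\sum_{j\ge1}\frac{(-1)^jy^2}{y^2+j^2}$$
give $\Psi'=1-\omega$. The function $\omega$ increases from $0$ to $1$, and $\omega(1)>1/4$. Hence $\Psi$ is $1$-Lipschitz and
$$x(1-\omega(x))\le\Psi(x)\le x.\tag{2}$$

The inequality $\sinh y\ge y^3/6$ gives $\omega(x)\le x$. The inequality $\sinh y\ge ye^{y/2}/2$ gives $\omega(x)\le2e^{-1/\sqrt x}$. Since $e^{-y}\le(q/y)^q$ for $q,y>0$, we obtain
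$$\omega(x)\le2(p^2x)^{q/2}\qquad(0\le q\le p<\infty).\tag{3}$$

**Lemma A.1.** For confusable profiles and any measurable $\phi$ with values in $[0,K]$,
$$\Big|\sum_i\Psi(\mathbb E\phi(X_i))-\sum_i\Psi(\mathbb E\phi(X_i'))\Big|\le Cb\log(2+K).$$

*Proof.* Under the coupling,
$$\prod_i(1+j^2\phi(X_i))\le(1+j^2K)^b\prod_i(1+j^2\phi(X_i')).$$
Take expectations, use independence within each profile, and take logarithms. By symmetry,
$$\Big|\sum_i\log(1+j^2\mathbb E\phi(X_i))-\sum_i\log(1+j^2\mathbb E\phi(X'_i))\Big|\le b\,(\log(1+K)+2\log j).$$
Multiply by $2/j^2$ and sum over $j$. ∎

The next lemma keeps the coefficient of $H^2$ close to $\kappa$, which is needed when $\eta$ is small.

**Lemma A.2.** Fix $\tau>0$ and $0<\xi\le1/2$. For a scalar profile, put $\bar v=\frac1h\sum_i\sigma_i^2\,\omega(\sigma_i^2/\tau)$. Each scalar profile has a radius $r(W)>0$ with
$$r(W)^2\le\frac{\kappa H^2}{1-\xi}+C\kappa\big(\bar v+\kappa\tau\log(1/\xi)\big),$$
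such that confusable profiles satisfy $|\bar m-\bar m'|\le r(W)+r(W')$.

*Proof.* Assume $\bar m\ge\bar m'$. Let $p_i(t)=\mathbb P(X_i>t)$ and $\Lambda(t)=\sum_ip_i(t)$, and define $\Lambda'$ in the same way for $W'$. Then
$$h(\bar m-\bar m')=\int_{\mathbb R}(\Lambda-\Lambda')\,dt,\qquad\Lambda-\Lambda'\le b.$$

**The upper tail.** Take any $r>0$ with $r^2\ge\kappa H^2$. Put
$$w=\frac{hr}{2b}\in[r,r/\kappa],\qquad a=\bar m+w-r.$$
For $t\ge a$, let $z=t-a+w/2$ and $K=z^2/\tau$. Lemma A.1 with $\phi=K\mathbf 1_{(t,\infty)}$, together with (2), gives
$$\Lambda(t)-\Lambda'(t)\le\sum_ip_i(t)\,\omega(Kp_i(t))+\frac{Cb\log(2+K)}K.\tag{4}$$

Let $I=\{i:m_i-\bar m+r>w/2\}$. Then $|I|\le4h(H^2+r^2)/w^2\le16b$. For $i\in I$, the inequality $(y-w)_+\le y^2/(4w)$ yields
$$\int_a^\infty p_i\,dt=\mathbb E(X_i-a)_+\le\frac{(m_i-\bar m+r)^2+\sigma_i^2}{4w}.$$
Since $\sigma_i^2\le\tau+4\sigma_i^2\omega(\sigma_i^2/\tau)$, we also have $\sum_{i\in I}\sigma_i^2\le16b\tau+4h\bar v$.

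For $i\notin I$, we have $t-m_i\ge z$, so $p_i(t)\le\sigma_i^2/z^2$ by Chebyshev's inequality. Its summand in (4) therefore integrates to at most $2\sigma_i^2\omega(\sigma_i^2/\tau)/w$.

The last term of (4) integrates to at most $Cb\tau w^{-1}\log(2+w^2/\tau)$. Thus, for an absolute constant $C_1\ge1$,
$$\int_a^\infty(\Lambda-\Lambda')\,dt\le\frac{h(H^2+r^2+E)}{4w},\qquad E=C_1\Big(\bar v+\kappa\tau\log\Big(2+\frac{r^2}{\kappa^2\tau}\Big)\Big).$$

**Choice of the radius.** Define $r=r(W)$ by
$$(1-\xi)r^2=\kappa H^2+C_1\kappa\bar v+C_1\kappa^2\tau\log(2C_1/\xi).$$
This radius has the stated size, and $r^2\ge\kappa H^2$. The inequality $\log(2+y)\le\log(2C_1/\xi)+\xi y/C_1$ shows that $\kappa(H^2+E)\le r^2$. The upper tail integral is therefore at most
$$\frac{hr^2(1+1/\kappa)}{4w}=\frac{hr}2.$$

**Combining the ranges.** Apply the same argument to the pair $(-X',-X)$. With $r'=r(W')$, $w'=hr'/(2b)$ and $a'=\bar m'-w'+r'$, the integral over $(-\infty,a']$ is at most $hr'/2$. We have $a'\le a$, and the integral over $[a',a]$ is at most
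$$b(a-a')=b(\bar m-\bar m')+(h/2-b)(r+r').$$
Adding the three ranges gives $(h-b)(\bar m-\bar m')\le(h-b)(r+r')$. ∎

The third lemma accepts a larger coefficient of $H^2$ in exchange for a smaller noise term.

**Lemma A.3.** Let $2\le p<\infty$ and $\kappa\le\theta\le1$. Suppose two confusable scalar profiles both have dispersion at most $H$ and noise level at most $\sigma$. Then
$$|\bar m-\bar m'|\le C\ell\big(\sqrt\theta\,H+p^2\kappa\theta^{-1/p}\sigma\big).$$

*Proof.* Translate so that $\bar m=D/2$ and $\bar m'=-D/2$, where we may assume $D\ge0$. Lemma A.2 with $\tau=\sigma^2$ and $\xi=1/2$ gives $D\le C(H+\sigma)$. Define $s$ by
$$1/s=C_2\big(H\theta^{-1/2}+p^2\sigma\theta^{-1/p}\big),$$
where the absolute constant $C_2\ge48$ is large enough that $sD\le1/8$. Consider
$$S=\frac1{hs}\sum_i\big[\Psi(s\mathbb E(X_i)_+)-\Psi(s\mathbb E(X_i)_-)\big],$$
and define $S'$ likewise.

By the mean value theorem, $S=\frac1h\sum_i(1-\omega_i)m_i$ for numbers
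$$0\le\omega_i\le\omega(s\mathbb E|X_i|)\le\omega(2s|m_i|)+\omega(2s\sigma_i).$$
Using $\omega(x)\le x$ and (3) with $q=p$, we get
$$\Big(\frac1h\sum_i\omega_i^2\Big)^{1/2}\le2sH+sD+2(2p^2s\sigma)^{p/2}\le\frac{\sqrt\theta}8+sD\le\frac14.$$
By Cauchy–Schwarz and $sH\le1/8$,
$$S\ge\frac D2-\Big(\frac{\sqrt\theta}8+sD\Big)\Big(\frac D2+H\Big)\ge\frac D4-\sqrt\theta H.$$
In the same way, $S'\le-D/4+\sqrt\theta H$.

Now replace $sx_\pm$ by $\phi_\pm(x)=\min\{sx_\pm,1/\kappa\}$ in the definitions of $S$ and $S'$. Since $0\le sx_\pm-\phi_\pm(x)\le\kappa s^2x_\pm^2$, each changes by at most $\kappa s(\sigma^2+H^2+D^2/4)\le\kappa/s$. Lemma A.1 applied to $\phi_\pm$ then gives $S-S'\le C\kappa\ell/s$.

Hence $D\le4\sqrt\theta H+C\kappa\ell/s$. The claim follows from $\kappa\theta^{-1/2}\le\sqrt\theta$. ∎

### A.2 From Confusable Profiles to Methods

A law $Q$ on multisets of size $n$ is *compatible* with $W$ if there is a coupling of $X\sim W$ and $Z\sim Q$ with $\{X_i\}\subseteq Z$. Two profiles compatible with the same $Q$ are confusable. To see this, couple them through $Z$ and note that they share at least $2h-n=h-b$ elements.

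Call a pair $(\lambda,\nu)$ *achievable* if the following holds. For every $d$, every $\sigma>0$, every finite $\mathcal X\subset\mathbb R^d$, and every law $Q$ on multisets from $\mathcal X$, there is a vector $g_Q$ such that
$$\|g_Q-\bar m(W)\|^2\le\lambda H(W)^2+\nu\sigma^2$$
for all profiles $W$ compatible with $Q$ whose noise level is at most $\sigma$.

**Lemma A.4.** For $2\le p<\infty$, the following pairs are achievable:

- (a) $\big(\kappa/(1-\xi),\ Cp^3\kappa^{2-2/p}\log(1/\xi)\big)$, for $0<\xi\le1/2$;
- (b) $\big(8\kappa,\ Cp^2\kappa^{2-2/p}\big)$;
- (c) $\big(C\ell^2\theta,\ C\ell^2p^4\kappa^2\theta^{-2/p}\big)$, for $\kappa\le\theta\le1$.

*Proof.* Let $\mathcal W$ be the compact set of profiles in question, which we may assume is nonempty. By (3) with $q=p-2$, every scalar profile satisfies
$$\bar v\le2(p^2/\tau)^{p/2-1}\cdot\frac1h\sum_i\sigma_i^p.\tag{5}$$

For (b) and (c), let $g_Q$ be the mean of a profile $W'\in\mathcal W$ of least dispersion. Given $W\in\mathcal W$, project both profiles onto the direction of the difference of their means. This increases neither dispersions nor noise levels. Lemma A.3 gives (c). Lemma A.2 and (5), with $\xi=1/2$ and $\tau=p^2\sigma^2\kappa^{-2/p}$, give (b).

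For (a), set $\tau=p^3\sigma^2\kappa^{-2/p}$. For $u\in\{\pm1\}^d$, let $W^u$ be the profile of the scalars $\langle u,X_i\rangle$. By Lemma A.2, the closed intervals with centers $\langle u,\bar m(W)\rangle$ and radii $r(W^u)$, for $W\in\mathcal W$, intersect pairwise. They therefore have a common point $\gamma(u)$.

Put $g_Q=\mathbb E_u[u\,\gamma(u)]$, with $u$ uniform. The coordinates of $u$ are orthonormal, so Bessel's inequality gives
$$\|g_Q-\bar m(W)\|^2\le\mathbb E_u\big(\gamma(u)-\langle u,\bar m(W)\rangle\big)^2\le\mathbb E_u\,r(W^u)^2.$$
We have $\mathbb E_uH(W^u)^2=H(W)^2$. Khintchine's inequality $\|\langle u,x\rangle\|_{L^p}\le\sqrt p\,\|x\|$ and Minkowski's inequality in $L^{p/2}$ give $\mathbb E_u\sigma_i(W^u)^p\le p^{p/2}\sigma_i^p$. Hence $\mathbb E_u\bar v(W^u)\le2p\sigma^2\kappa^{1-2/p}$ by (5), and (a) follows. ∎

**Lemma A.5.** If $(\lambda,\nu)$ is achievable and $\lambda B^2<1$, then
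$$\mathcal E_p\le\frac{\lambda G^2+\nu\sigma^2}{1-\lambda B^2}.$$

*Proof.* **Estimating one gradient.** Fix $D,\epsilon>0$ and a point $x$ with $\|\nabla f_{\mathcal H}(x)\|\le D$. From finitely many rounds at $x$, we construct $\hat g$ with $\|\hat g\|\le D$ and
$$\mathbb E\|\hat g-\nabla f_{\mathcal H}(x)\|^2\le\lambda\big(G^2+B^2\|\nabla f_{\mathcal H}(x)\|^2\big)+\nu\sigma^2+\epsilon.\tag{6}$$

Each honest message has second moment at most $h(D^2+G^2+B^2D^2+\sigma^2)$. Given $\zeta>0$, the server projects every message onto a large ball and rounds it to a finite $\zeta$-net $\mathcal X$ of that ball. Projection does not increase variance. For a large enough ball, each mean therefore moves by at most $2\zeta$, the dispersion grows by at most $2\zeta$, and the noise level is at most $\sigma+\zeta$.

The set $\mathcal C$ of compatible pairs $(W,Q)$ on $\mathcal X$ with noise level at most $\sigma+\zeta$ is compact. For each $Q$, let $U_Q$ be the set of laws $Q'$ such that
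$$\|g_Q-\bar m(W)\|^2<\lambda H(W)^2+\nu(\sigma+\zeta)^2+\zeta\quad\text{whenever }(W,Q')\in\mathcal C.$$
This set contains $Q$. It is open, because its complement is the projection of a compact set. By the Lebesgue number lemma, there is $\delta>0$ such that every total-variation ball of radius $\delta$ lies in some $U_Q$.

The server runs $R$ rounds and forms the empirical law $\hat Q$ of the rounded multisets. It picks $Q$ such that $U_Q$ contains the $\delta$-ball around $\hat Q$. It then outputs the projection $\hat g$ of $g_Q$ onto the ball of radius $D$. The law $\hat Q$ takes finitely many values, so this rule is measurable.

Suppose the empirical law of the rounded honest tuples is within $\delta$ of their true law $W$. Take the empirical conditional law of the multiset given the honest tuple, padding unobserved tuples arbitrarily, and apply it to $W$. The result is compatible with $W$ and within $\delta$ of $\hat Q$, whatever the attackers did. So the inequality defining $U_Q$ holds for $W$.

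Since $\mathcal X$ is finite, the probability of this event tends to one as $R\to\infty$, uniformly in $W$. Off the event, the squared error is at most $4D^2$. Taking $\zeta$ small and then $R$ large proves (6).

**Descent.** Start from $x^0=0$ and set $x^{k+1}=x^k-\hat g^k/L$, using $D=2^k\sqrt{2L\Delta_0}$ at step $k$. Smoothness and induction show that this $D$ always bounds $\|\nabla f_{\mathcal H}(x^k)\|$. Smoothness also gives
$$f_{\mathcal H}(x^{k+1})\le f_{\mathcal H}(x^k)+\frac{\|\hat g^k-\nabla f_{\mathcal H}(x^k)\|^2-\|\nabla f_{\mathcal H}(x^k)\|^2}{2L}.$$
Using (6) and summing over $K$ steps,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f_{\mathcal H}(x^k)\|^2\le\frac{2L\Delta_0/K+\lambda G^2+\nu\sigma^2+\epsilon}{1-\lambda B^2}.$$
The method outputs a uniformly random iterate.

Under the PL condition, each step multiplies the expected gap by at most $1-\mu(1-\lambda B^2)/L$ and adds at most $(\lambda G^2+\nu\sigma^2+\epsilon)/(2L)$. In this case the method outputs $x^K$. In both cases, let $K\to\infty$ and $\epsilon\to0$. ∎

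### A.3 Proof of Theorems 3.1 and 3.2

Lemma A.4(a) with $\xi=\eta/2$ has $1-\lambda B^2\ge\eta/2$. By Lemma A.5,
$$\mathcal E_p\le C\,\frac{\kappa G^2+p^3\kappa^{2-2/p}\sigma^2\log(2/\eta)}\eta.\tag{7}$$

*Proof of Theorem 3.1.* We have $\mathcal E_\infty\le\mathcal E_\ell$ and $\kappa^{-2/\ell}\le e^2$. The first claim is (7) with $p=\ell$. The second follows from Lemmas A.4(b) and A.5 with $p=\ell$, since $8\kappa B^2\le1/2$. ∎

*Proof of Theorem 3.2.* Let $A=C\ell^2\ge1$ be the factor in Lemma A.4(c), and put
$$\theta=\min\big\{1,\ (2AB^2)^{-1},\ (\kappa\sigma/G)^{2p/(p+2)}\big\},$$
with $1/0=\infty$. Then $\theta G^2\le\mathcal R_p$ and $\kappa^2\theta^{-2/p}\sigma^2\le2A\mathcal R_p$.

If $\theta\ge\kappa$, Lemmas A.4(c) and A.5 give $\mathcal E_p\le Cp^4A^2\mathcal R_p$. If $\theta<\kappa$, then $\kappa^{2-2/p}\sigma^2\le2A\mathcal R_p$, and (7) gives the claim. ∎

## B Proof of the Lower Bounds

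### B.1 Technical Lemmas and Notations

We work in dimension one and write $y=\mu x$. When no PL constant is prescribed, take $\mu=L$.

**Lemma B.1.** Suppose two instances satisfy Assumptions 2.3 and 2.4 and have $\nabla f^\pm_{\mathcal H}(x)=y\pm s$. If their honest messages have confusable profiles at every $x$, then $\mathcal E_p\ge s^2$.

*Proof.* Both objectives satisfy Assumptions 2.1 and 2.2 with $\Delta_0=s^2/(2\mu)$. At a query point, couple the honest tuples $X^+,X^-$ so that they share at least $h-b$ elements. Let $Z$ be the smallest multiset containing both, padded with zeros to size $n$.

In either instance, the attackers sample the other tuple conditionally on the one they see, and send the missing $b$ elements of $Z$. The transcript, and hence $\hat x$, has the same law in both instances. Both error measures equal $(\mu\hat x\pm s)^2$, whose average over the two signs is at least $s^2$. ∎

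Most of our instances share one form. Let $\bar y$ be the projection of $y$ onto $[-s,s]$, and let $t_\pm=(\bar y\pm s)/s$. Then $t_+\in[0,2]$ and $t_-=t_+-2$. Given weights $\alpha_1,\dots,\alpha_h$ with average $1$ and empirical variance $V^2$, define
$$\nabla f_i^\pm(x)=y-\bar y+\alpha_i\,s\,t_\pm.\tag{8}$$
These gradients are continuous and have average $y\pm s$. Their dispersion is $V|\bar y\pm s|\le V\min\{2s,|y\pm s|\}$. Hence Assumption 2.3 holds if
$$V\le B\quad\text{or}\quad2sV\le G.\tag{9}$$
When describing messages for (8), we omit the common summand $y-\bar y$. Workers with $\alpha_i=0$ send zero.

**Lemma B.2.** Let $J,J'$ take values in $\{0,\dots,j\}$, where $j\ge1$, with positive probabilities $P(k)=\binom jk\rho(k)$ and $P'(k)=\binom jk\rho'(k)$. Suppose consecutive values of $\log\rho$ differ by at most $1/j$, and likewise for $\log\rho'$. Then $J$ and $J'$ can be coupled so that $|J-J'|\le1$.

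*Proof.* For $1\le k\le j-1$,
$$\frac{P(k+1)/P'(k)}{P(k)/P'(k-1)}\le\frac k{k+1}\cdot\frac{j-k}{j-k+1}\,e^{2/j}\le(1-1/j)^2e^{2/j}\le1.$$
So the likelihood ratio of $J$ to $J'+1$ is nonincreasing on $\{0,\dots,j+1\}$; it is infinite at $0$ and zero at $j+1$. Hence $J$ is stochastically dominated by $J'+1$. By symmetry, $J'$ is dominated by $J+1$. The quantile coupling realizes both inequalities. ∎

### B.2 Proof of Theorem 4.1

We use three constructions, with the convention $1/p=0$ for $p=\infty$.

**Construction I: heterogeneity alone.** This is a variant of the example of Allouah et al. (2023b). Let $s^2=\kappa G^2/\eta$. In both instances, $h-b$ workers send the exact gradient $\eta y$. The other $b$ send the common exact gradient that makes the average $y\pm s$. By convexity, the squared dispersion is
$$\frac{\big((1-\eta)(y\pm s)\pm\eta s\big)^2}\kappa\le\frac{(1-\eta)(y\pm s)^2+\eta s^2}\kappa=B^2(y\pm s)^2+G^2.$$
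The profiles are confusable, so
$$\mathcal E_p\ge\kappa G^2/\eta.\tag{10}$$

**Construction II: a noisy subgroup.** Let $1\le\chi\le h/b$ and $n_1=\lceil h/\chi\rceil$. Then $b\le n_1\le h$ and $\chi/2\le h/n_1\le\chi$. In (8), give weight $h/n_1$ to $n_1$ workers and weight zero to the rest, so that $V^2\le\chi-1$. Put
$$M=\sigma(h/n_1)^{1/p},\qquad s=\frac{Mb}{12h}.$$
Each of the $n_1$ workers sends $M$ times an independent sign with mean $\vartheta=t_\pm b/(12n_1)$. This agrees with (8) and satisfies Assumption 2.4.

Split these workers into $b$ nonempty blocks of size at most $2n_1/b$. In a block of size $j$, we have $|\vartheta|\le1/(3j)$, so $|\log\frac{1+\vartheta}{1-\vartheta}|\le1/j$. By Lemma B.2, the two instances can be coupled so that the block's multisets differ in at most one element. Coupling the blocks independently shows that the profiles are confusable.

We have $c\kappa\sigma\chi^{1/p}\le s\le\kappa\sigma\chi^{1/p}/12$. Thus (9) holds if $\chi\le1+B^2$, or if $\chi\le\chi_G:=(G/(\kappa\sigma))^{2/(1+2/p)}$. In either case,
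$$\mathcal E_p\ge c\kappa^2\sigma^2\chi^{2/p}.\tag{11}$$

**Construction III: near the breakdown point.** Suppose $\eta\le1/2$. Form $b$ disjoint pairs of workers, which is possible because $h\ge2b$. In each pair, give the first worker weight $(1-\eta)h/b$ and the second weight $\eta h/b$. All other weights are zero. Then
$$V^2=\frac1\kappa-2\eta(1-\eta)\frac hb\le\frac{1-\eta}\kappa=B^2.$$

Put
$$M=\frac{sh}b,\qquad a_\pm=(1-\eta)Mt_\pm,\qquad z=\frac{\eta(Mt_--a_+)}{1-\eta}.$$
Independently across pairs, the two workers send the following messages.

| Probability | Instance $+$ | Instance $-$ |
|---|---|---|
| $1-\eta$ | $(a_+,\ z)$ | $(a_-,\ z)$ |
| $\eta$ | $(a_+,\ a_++2M)$ | $(a_-,\ a_+)$ |

The first worker is deterministic, so all workers are independent. The second has mean $\eta Mt_\pm$, as (8) requires. In each row the two pairs share an element, so the profiles are confusable.

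Since $0\le a_+\le2M$ and $|z|\le2M$, the second worker has variance at most $36\eta M^2$. Assumption 2.4 therefore holds if we choose $s$ so that $36\eta M^2(b/h)^{2/p}=\sigma^2$. This gives
$$\mathcal E_p\ge\frac{\kappa^2\sigma^2(h/b)^{2/p}}{144\,\eta}.\tag{12}$$

**Combining the constructions.** Note that $1+B^2\le h/b$. For finite $p$, the mixed term equals $\kappa^2\sigma^2\chi_G^{2/p}$, which is $G^2/\chi_G$ when $G>0$. If $\chi_G>h/b$, it is therefore at most $\kappa G^2$. So for every $p\in[2,\infty]$,
$$\mathcal R_p\le2\kappa G^2+2\kappa^2\sigma^2\chi^{2/p},\qquad\chi=\min\{h/b,\ \max\{1+B^2,\chi_G\}\}.$$
If $\eta>1/2$, apply (10) and (11). Otherwise apply (10) and (12). ∎

### B.3 Proof of Theorem 4.2

By Theorem 4.1, we may assume that $Y$ exceeds a large absolute constant. Put
$$N=h/b\ge Y,\qquad r=\lfloor\tfrac1{20}\log Y\rfloor,\qquad c_0=\tfrac1{100},$$
so that $22^r\le Y^{1/6}$.

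Workers will occasionally send a value $\pm r\sigma$, with a small bias in the sign. We choose the biases so that their total over the workers sending nonzero values in a block stays bounded with high probability, even after conditioning on how many such workers there are.

**Step 1: a bounded rational function.** Let $a_l=r+l$ for $1\le l\le r$. For $z\ge0$, define
$$F(z)=1-\cos\Big(2\sum_l\arctan\frac{\sqrt z}{a_l}\Big)\in[0,2].$$
The sum $\sum_l\arctan(1/a_l)$ lies in $[\arctan\frac12,1]$, so $F(1)\ge2/5$. Writing $z=-w^2$, we have
$$F=1-\frac12\Big(\prod_l\frac{a_l+w}{a_l-w}+\prod_l\frac{a_l-w}{a_l+w}\Big).$$
This expression is even in $w$, so $F$ is rational in $z$. It vanishes at $0$, is finite at infinity, and has simple poles at the points $-a_l^2$. Comparing residues gives
$$F(z)=\sum_ld_l\frac z{z+a_l^2},\qquad d_l=2\prod_{k\ne l}\frac{a_k+a_l}{a_k-a_l}.$$
Moreover,
$$|d_l|\le\frac{2(4r)^{r-1}}{(l-1)!\,(r-l)!}\le\frac{(8r)^r}{4\,r!}\le22^r.$$

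**Step 2: the instances.** Form $b$ blocks. Each contains $N_0=\lfloor N/r\rfloor\ge N/(2r)$ workers of each type $l=1,\dots,r$. Leftover workers have weight zero. For a worker $i$ of type $l$, put
$$u_i=a_l^2,\qquad\theta_i=c_0d_l/N_0.$$
Within a block,
$$\sum_i\theta_i\frac z{z+u_i}=c_0F(z).\tag{13}$$

Worker $i$ is *active* with probability $1/(1+u_i)\le r^{-2}$. It sends $r\sigma\varepsilon_i$. Here $\varepsilon_i=0$ if it is inactive, and otherwise $\varepsilon_i$ is a sign with mean $\vartheta_i=t_\pm\theta_i$. Every variance is at most $\sigma^2$. For large $Y$ we have $|\vartheta_i|\le4c_0r22^r/N\le N^{-4/5}$. Within a block, it follows that
$$\sum_i|\vartheta_i|\le N^{1/5},\qquad\sum_i\vartheta_i^2\le N^{-3/5}.\tag{14}$$

By (13) at $z=1$, the means have the form (8) with
$$s=\frac{c_0F(1)r\sigma}N,\qquad\alpha_i=\frac{N\theta_i}{c_0F(1)(1+u_i)}.$$
Thus $c_0\kappa r\sigma/5\le s\le2c_0\kappa r\sigma$ and $|\alpha_i|\le5Y^{1/6}/r$. Consequently $V\le5Y^{1/6}$ and $2sV\le\kappa\sigma Y^{1/6}$. One of $B$ and $G/(\kappa\sigma)$ is at least $Y/2$, so (9) holds.

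**Step 3: a conditional estimate.** Fix a block and any $t\in[-2,2]$, and let $\vartheta_i=t\theta_i$. For $j\ge1$ and $0\le k\le j$, let $E_{j,k}$ be the event that exactly $j$ workers are active and exactly $k$ have sign $+1$. Let $S=\sum_i\vartheta_i\mathbf 1\{\varepsilon_i=-1\}$. We claim that
$$\big|\mathbb E[S\mid E_{j,k}]\big|\le1/10.\tag{15}$$

Introduce a product law $\mathbb Q$ under which worker $i$ is active with probability $z/(z+u_i)$, and an active worker has sign $+1$ with probability $k/j$. The probability of $m$ active workers is proportional to $z^me_m$, where $e_m$ is the $m$th elementary symmetric polynomial in the numbers $1/u_i$. By Newton's inequalities, $(e_m)$ is log-concave. The choice $z=e_{j-1}/e_j$ therefore makes $j$ a mode. Since $k$ is a mode of $\mathrm{Bin}(j,k/j)$,
$$\mathbb Q(E_{j,k})\ge(N+1)^{-2}.$$

By (13), $|\mathbb E_{\mathbb Q}S|\le4c_0$. Hoeffding's inequality and (14) then give
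$$\mathbb Q(|S|>5c_0)\le2\exp(-2c_0^2N^{3/5}).$$

On $E_{j,k}$, the true law is proportional to $\mathbb Q$ times $\prod_i(1+\varepsilon_i\vartheta_i)$. The ratio of the two conditional laws is therefore at most
$$\prod_i\frac{1+|\vartheta_i|}{1-|\vartheta_i|}\le e^{3N^{1/5}}.$$
Since $|S|\le N^{1/5}$,
$$\mathbb E\big[|S|\,\big|\,E_{j,k}\big]\le5c_0+2N^{1/5}(N+1)^2\exp\big(3N^{1/5}-2c_0^2N^{3/5}\big).$$
This proves (15) for large $N$.

**Step 4: the coupling.** Given $j\ge1$ active workers in the block, write the law of the number of plus signs as $P(k)=\binom jk\rho(k)$. Counting the ways to change one minus sign into a plus sign gives
$$\frac{\rho(k+1)}{\rho(k)}=\frac{(k+1)P(k+1)}{(j-k)P(k)}=\frac1{j-k}\,\mathbb E\Big[\sum_{i:\varepsilon_i=-1}\frac{1+\vartheta_i}{1-\vartheta_i}\ \Big|\ E_{j,k}\Big].$$
Each summand is within $4\vartheta_i^2$ of $1+2\vartheta_i$. For $k\le(j-1)/2$, (14) and (15) yield
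$$\Big|\frac{\rho(k+1)}{\rho(k)}-1\Big|\le\frac{1/5+4N^{-3/5}}{j/2}\le\frac1{2j}.$$
Hence $|\log\rho(k+1)-\log\rho(k)|\le1/j$ for these $k$. Reversing all signs replaces $t$ by $-t$ and $\rho(k)$ by $\rho(j-k)$, which gives the same bound for the remaining $k$.

The number of active workers has the same law in both instances. Couple these numbers to be equal, and apply Lemma B.2 to the numbers of plus signs whenever some worker is active. The block's two multisets then differ in at most one element. Coupling the $b$ blocks independently shows that the profiles are confusable.

By Lemma B.1,
$$\mathcal E_\infty\ge s^2\ge c\,\kappa^2r^2\sigma^2\ge c\,\kappa^2\sigma^2\log^2(2+Y).\qquad∎$$
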